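\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\e}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\mcA}{\mathcal A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\df}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
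\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Exact Order of the Shape Design Approximation for a Degenerate Parabolic Equation with Mixed Boundary Conditions on Smooth Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\pt_t\vp-\pt_{x_1}^2\vp-\pt_{x_2}(x_2^\al\pt_{x_2}\vp)=0$, $1\le\al<2$, on a convex planar $C^3$ domain with a flat side on $\{x_2=0\}$. The shape design approximation of Yang, Gu, Shokor and Zhou removes a layer of height $\de$ and imposes a Neumann condition on the cut. For smooth compactly supported data not orthogonal to the ground state, we determine the exact order of the error in the solution and in the boundary flux, away from the degenerate line, whenever the boundary is $C^k$ with $k>2/(2-\al)$. On every $C^\infty$ domain of this class the convergence exponent equals $\al-1$. In particular, for $\al=1$ the convergence there is slower than any power of $\de$. If the boundary leaves the flat side as a pure power of order $m$, the error has order $\de$ for $m<2/(2-\al)$ and is larger than $\de^{\al/2}$ for $m>2/(2-\al)$. At the critical value of $m$, every exponent in $(\al/2,1]$ occurs.
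\end{abstract}

\section{Introduction}\label{S1}

Carleman estimates and null controllability for parabolic operators that degenerate at the boundary were developed in \cite{CMV1} on an interval and in \cite{CMV2} on planar domains. When only part of the boundary is degenerate, the required integrations by parts become delicate at the points where that part ends.

The shape design method avoids these points by solving uniformly parabolic problems on smaller domains. It was used with Dirichlet conditions in \cite{GYZ,YG}, and with a Neumann condition on the artificial boundary in \cite{YGSZ,Neu}. The convergence theorems in these works are qualitative. Here we ask how fast the approximation of \cite{YGSZ} converges, and our main concern is the lower bound.

We work with the homogeneous equation
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp+\mcA\vp=0, &\text{in }\Om\times(0,\infty),\\
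\vp=0, &\text{on }\Ga\times(0,\infty),\\
A\nabla\vp\cdot\nu=0, &\text{on }\Ga_2^0\times(0,\infty),\\
\vp(0)=\vp^0, &\text{in }\Om,
\end{cases}
\end{equation}
where $\mcA=-\Div(A\nabla\,\cdot\,)$, $A=\mathrm{diag}(1,x_2^\al)$ and $\al\in[1,2)$. Throughout, as in \cite{YGSZ}, $\Om\subset\{x_2>0\}$ is bounded, convex and of class $C^3$, and
\[
\Ga_2^0=\ol\Om\cap\{x_2=0\}=[a_0,b_0]\times\{0\},\qquad a_0<b_0,\qquad \Ga=\pt\Om\setminus\Ga_2^0 .
\]
We call $(a_0,0)$ and $(b_0,0)$ the junctions. For a small $\de_0>0$,
\[
\Om\cap\{x_2<8\de_0\}=\{a<x_1<b,\ h(x_1)<x_2<8\de_0\},
\]
where $h\in C^3([a,b])$ is convex, vanishes exactly on $[a_0,b_0]$, and equals $8\de_0$ at $a$ and $b$. Set
\[
N=\frac2{2-\al},\qquad \wh\Om_\be=\Om\cap\{x_2>\be\}.
\]
For small $\de$, let $\Om_\de$ be any convex open set with $\wh\Om_{2\de}\subset\Om_\de\subset\wh\Om_\de$. This includes both the smooth and the straight truncations of \cite{YGSZ}. Let $\vp_\de$ solve the same equation in $\Om_\de$, with datum $\vp^0|_{\Om_\de}$, the Dirichlet condition on $\Ga_\de=\Ga\cap\pt\Om_\de$, and the conormal condition on $\Om\cap\pt\Om_\de$. We write $\err(\de)$ for either of the quantities
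\begin{equation}\label{err}
\|\pt_\nu\vp_\de-\pt_\nu\vp\|_{L^2(\Ga'\times(0,T))},\qquad \|\vp_\de-\vp\|_{L^2(O\times(0,T))}.
\end{equation}
Here $T>0$, $\Ga'\Subset\Ga$ is a nonempty open arc, and $O$ is a nonempty open subset of some $\wh\Om_\be$, $\be>0$. One may take for $\Ga'$ the observation set $\Ga_+=\{\nu_2>0\}$ of \cite{YGSZ}.

In \cite[Theorem 3.7]{YGSZ}, convergence of the solution and of the flux on $\Ga_+$ is proved for $\vp^0\in C^\infty_\Ga(\ol\Om)$, the space of smooth functions vanishing near $\ol\Ga$. Our upper bounds hold for the same data. Our lower bounds hold for each individual datum with
\begin{equation}\label{data}
\vp^0\in C_0^\infty(\Om),\qquad \int_\Om\vp^0\Phi\df x\ne0,
\end{equation}
where $\Phi>0$ is the first eigenfunction of $\mcA$. Every nonzero nonnegative test function qualifies.

The removed layer has area of order $\de$, and the cut carries the same boundary condition as $\Ga_2^0$. One might therefore expect an error of order $\de$. This is false on all sufficiently smooth domains. If $\al>1$ and $\pt\Om\in C^k$ with $k>N$, then for data satisfying \eqref{data} we prove
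\[
\err(\de)\asymp\int_{\{0<h<\de\}}h(x_1)^{\al-1}\df x_1 .
\]
For $\al=1$ we obtain a corresponding formula with logarithmic factors. Together these cover every domain of \cite{YGSZ} when $1\le\al<4/3$. The table gives the order when $h$ has the stated form near both junctions, $r$ being the distance to $[a_0,b_0]$, with $m>3$ and $\gamma,\be>0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
profile & range & exact order of $\err(\de)$\\ \hline
$\gamma r^m$ & $m<N$ & $\de$\\
$\gamma r^m$ & $m=N$ & any exponent in $(\al/2,1]$, depending on $\gamma$\\
$\gamma r^m$ & $m>N$, $\al>1$ & $\de^{\al-1+1/m}$\\
$\gamma r^m$ & $\al=1$ & $\de^{1/m}|\log\de|^{-m/(m-2)}$\\
$\exp(-r^{-\be})$ & $1\le\al<2$ & $\de^{\al-1}|\log\de|^{-1-1/\be}$
\end{tabular}
\end{center}
Thus a smoother junction gives slower convergence. For $\al=1$, no $C^\infty$ domain of the class admits an algebraic rate. For $\al\ge4/3$ and a $C^3$ profile that is neither thin in the sense of \eqref{thin} below nor a pure power, we prove only an upper bound.

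The explanation is geometric. In the variable $y=Nx_2^{1/N}$, the operator $-\mcA$ is Weinstein's axially symmetric Laplacian in dimension $N+1$ \cite{W}, and $\Ga_2^0$ lies on the axis. A smooth junction becomes the tip of a Lebesgue spine \cite{K}. The truncation removes the Dirichlet condition from the end of this spine, and that loss outweighs the loss of area.

For uniformly elliptic operators, it is well known that small changes of the Dirichlet set are measured by capacities. See \cite{RT,AFHL} for small holes and \cite{FNO,BDV} for changes of boundary condition. Those results do not apply here, because the perturbed set ends at a point of degeneracy and a whole layer is removed with it. To our knowledge, no rate was known for this approximation. We borrow three classical devices: the Aubin--Nitsche duality argument \cite{C}, Lebesgue's use of potentials of line charges \cite{K}, and homogeneous barriers in cones. Regularity on the axis is taken from \cite{STV}.

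Section \ref{S2} collects the tools and defines the rate function. Section \ref{S3} reduces both bounds on the error to estimates for a stationary quadratic form. Section \ref{S4} estimates that form. Two pointwise lemmas are proved in Section \ref{S5}.

Our main statements are Theorem \ref{T1}, Corollary \ref{C1} and Theorem \ref{T2}.

\section{Preliminaries}\label{S2}

The constants $c,C>0$ are independent of $\de$, which is always small. We write $f\asymp g$ for $cg\le f\le Cg$. Fix $M$ with $\ol\Om\subset(-M,M)\times[0,M)$. Fix also a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{Weighted Sobolev spaces}

Set
\[
|\nabla u|_A^2=\nabla u\cdot A\nabla u,\qquad \fa_D(u,v)=\int_D\nabla u\cdot A\nabla v\df x,\qquad \fa_D(u)=\fa_D(u,u),
\]
and $G(s)=\int_s^Mr^{-\al}\df r$. For an open set $D\subset(-M,M)\times(0,M)$, let $V(D)$ be the completion of $C_0^\infty(D)$ for $\fa_D$. By \cite[Lemmas 2.1, 2.4 and 2.5]{YGSZ}, $V=V(\Om)$ is the space of $L^2$ functions with finite energy and zero trace on $\Ga$, and it embeds compactly in $L^2(\Om)$. Problem \eqref{eq} is generated by the operator of this form, with domain $D(\mcA)=\{u\in V:\mcA u\in L^2(\Om)\}$. The form domain of the truncated problem is the closure $V_\de$ in $H^1(\Om_\de)$ of the smooth functions vanishing near $\Ga_\de$. Restriction maps $V$ into $V_\de$.

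If $\eta$ vanishes at the upper end of an interval $I\subset(0,M)$, then
\begin{equation}\label{hardy}
\eta(s)^2\le G(s)\int_Ir^\al|\eta'|^2\df r,\qquad \int_I\frac{\eta^2}{r^\al G(r)^2}\df r\le4\int_Ir^\al|\eta'|^2\df r .
\end{equation}
These are the Cauchy--Schwarz and Hardy inequalities in the variable $G(r)$. They apply along vertical segments to elements of $V(D)$. They also apply to elements of $V_\de$, since the vertical sections of $\Om_\de$ are intervals that end on $\Ga_\de$. As $G\in L^1(0,M)$, the first inequality gives a Poincar\'e inequality uniform in $\de$. We norm $V_\de$ by $\fa_{\Om_\de}^{1/2}$.

Testing with $\theta^2v$, when $v$ and $\theta^2v$ belong to $V(D)$ and $\mcA v\in L^2(D)$, gives Caccioppoli's inequality
\begin{equation}\label{cacc}
\int_D\theta^2|\nabla v|_A^2\df x\le4\int_Dv^2|\nabla\theta|_A^2\df x+2\int_D\theta^2|v\,\mcA v|\df x .
\end{equation}
If $v\in V(D)$ and $|\mcA v|\le1$, the weak maximum principle gives $|v|\le(M^2-x_1^2)/2$. Let $U\in V$ solve $\mcA U=1$. Then $U$ is bounded, and $|u|\le\|\mcA u\|_\infty U$ for $u\in D(\mcA)$. The semigroup $e^{-t\mcA}$ is positive and contractive on $L^\infty$.

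When comparing a subsolution bounded above with a supersolution bounded below, no condition is needed on $\{x_2=0\}$. Indeed, $\mcA G(x_2)=0$ and $G(0^+)=+\infty$, so one may add a small multiple of $G(x_2)$ to the supersolution. The same holds for $\pt_t+\mcA$. We use this without further comment.

\subsection{The axially symmetric form}

With $y=Nx_2^{1/N}$ we have
\begin{equation}\label{axial}
-\mcA=\pt_{x_1}^2+\pt_y^2+\frac{N-1}y\pt_y,\qquad |\nabla u|_A^2=|\pt_{x_1}u|^2+|\pt_yu|^2,
\end{equation}
and $\mathrm dx=(y/N)^{N-1}\df x_1\df y$. Note that $\al-1=1-2/N$ and $\al/2=1-1/N$. Half-discs are always taken in the $(x_1,y)$ plane and centered on $\{y=0\}$.

\begin{lemma}[{\cite[Theorem 1.2 and Proposition 2.2]{STV}}]\label{Lgrad}
Let $v\in V(D)$, and let $B\subset D$ be a half-disc of radius $R$. On the concentric half-disc of radius $R/2$,
\[
|\nabla v|_A\le C\big(R^{-1}\|v\|_{L^\infty(B)}+R\|\mcA v\|_{L^\infty(B)}\big),
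\]
where $C$ depends only on $N$.
\end{lemma}

This is the rescaled $C^1$ estimate of \cite{STV} for the weight $|y|^{N-1}$, applied to the even extension of $v$.

Let $(\la_n,\Phi_n)$ be the eigenvalues and orthonormal eigenfunctions of $\mcA$. By the strong maximum principle, $\la_1$ is simple and we may take $\Phi=\Phi_1>0$. The Sobolev inequality $\|v\|^2_{L^{2(N+1)/(N-1)}(\Om)}\le C\fa_\Om(v)$ holds on $V$ \cite[Theorem 2.4]{STV}. Hence the heat kernel is at most $Ct^{-(N+1)/2}$ \cite[Section 2.4]{D}. Taking $t=1/\la_n$ gives
\begin{equation}\label{eig}
n+\|\Phi_n\|_\infty^2\le C\la_n^{(N+1)/2}.
\end{equation}
We also have
\begin{equation}\label{pos}
\Phi\ge c\sin\frac{\pi(x_1-a_0)}{b_0-a_0}\quad\text{in }(a_0,b_0)\times(0,\de_0).
\end{equation}
Indeed, by \eqref{axial}, the product of this sine with $e^{Ky^2}$ is a subsolution for large $K$, and it vanishes on the vertical sides of the rectangle.

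\subsection{The boundary profile and the rate function}

We say that the profile is \emph{thin} if
\begin{equation}\label{thin}
h^{1/k}\text{ is Lipschitz on }[a,b]\text{ for some real }k>N .
\end{equation}

\begin{lemma}\label{Lroot}
If $\pt\Om\in C^k$ for an integer $k\ge3$, then $h^{1/k}$ is Lipschitz.
\end{lemma}

\begin{proof}
Extend $h|_{[b_0,b]}$ by zero to $(-\infty,b_0)$. The extension is $C^k$ and nondecreasing. The Landau--Kolmogorov inequality $\|f'\|_\infty\le C_k\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$ on the half-line $(-\infty,x_1]$ gives $h'(x_1)\le Ch(x_1)^{1-1/k}$. The left arc is treated in the same way.
\end{proof}

Put $h_+(r)=h(b_0+r)$ and $h_-(r)=h(a_0-r)$ for $r\ge0$. Their inverses $\ell_\pm$ are concave. Let $L$ be the Lipschitz constant of $h^{1/3}$. Fix $r_0>0$ with $(1+L)^3r_0^{1/2}\le1$ and $2r_0<\min\{b-b_0,\,a_0-a,\,b_0-a_0\}$. For small $s$ and $s^{1/3}\le r\le r_0$, we have $h_\pm(\ell_\pm(s)+r)\le(1+L)^3r^3\le r^{5/2}$. Therefore
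\begin{equation}\label{q}
q_s^\pm(r):=\Big(\log\frac{r^2}{h_\pm(\ell_\pm(s)+r)}\Big)^{-1}\in\Big(0,\frac2{|\log r|}\Big].
\end{equation}
Define
\[
\omega_\pm(s)=\exp\Big(-\int_{s^{1/3}}^{r_0}q_s^\pm(r)\frac{\mathrm dr}r\Big),
\]
and let $\kappa=\kappa_++\kappa_-$, where
\begin{equation}\label{kappa}
\kappa_\pm(\de)=
\begin{cases}
\displaystyle\int_0^{\ell_\pm(\de)}h_\pm(r)^{\al-1}\df r, &1<\al<2,\\[3ex]
\displaystyle\int_0^{\ell_\pm(\de)}\frac{\omega_\pm(h_\pm(r))^2}{|\log h_\pm(r)|}\df r, &\al=1 .
\end{cases}
\end{equation}

\begin{lemma}\label{Lkappa}
For small $s$,
\begin{equation}\label{omega}
c|\log s|^{-2}\le\omega_\pm(s)\le1,\qquad \omega_\pm(s')\le C\omega_\pm(s)\quad\text{if }s\le s'\le2s .
\end{equation}
Moreover, $\kappa(2\de)\le C\kappa(\de)$. If $h^{1/k}$ is Lipschitz, then
\begin{equation}\label{klow}
\kappa(\de)\ge c\,\de^{\al-1+1/k}|\log\de|^{-5}.
\end{equation}
\end{lemma}

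\begin{proof}
The first bound in \eqref{omega} follows from \eqref{q}. For the second, $q^\pm_{s'}\ge q^\pm_s$ where both are defined, and the interval $[s^{1/3},(s')^{1/3}]$ contributes a bounded amount to the integral. Next, $\kappa_\pm(\de)=\int_0^\de\phi(s)\ell_\pm'(s)\df s$, where $\phi(s)$ is $s^{\al-1}$ or $\omega_\pm(s)^2/|\log s|$. Since $\phi(2s)\le C\phi(s)$ and $\ell_\pm'(2s)\le\ell_\pm'(s)$, the doubling property follows. Finally, $\ell_\pm(\de)-\ell_\pm(\de/2)\ge c\de^{1/k}$, which together with \eqref{omega} gives \eqref{klow}.
\end{proof}

\section{Shape design}\label{S3}

\begin{definition}\label{Dorder}
The approximation has \emph{order at most} $E(\de)$ if $\err(\de)\le CE(\de)$ for each $\vp^0\in C_\Ga^\infty(\ol\Om)$ and all small $\de$. It has \emph{exact order} $E(\de)$ if, in addition, $\err(\de)\ge cE(\de)$ for each $\vp^0$ satisfying \eqref{data} and all small $\de$. Both bounds are required for both quantities in \eqref{err} and for all $T$, $\Ga'$, $O$. The constants may depend on these choices and on $\vp^0$.
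\end{definition}

\subsection{The defect}

Let $S_\de=\Om\setminus\Om_\de$. For $v\in L^2(\Om)$ with $\fa_\Om(v)<\infty$ and $\mcA v\in L^2(\Om)$, define $\Lambda_\de v\in V_\de'$ and the \emph{defect} $B_\de(v)$ by
\[
\langle\Lambda_\de v,\eta\rangle=\int_{\Om_\de}(\mcA v)\eta\df x-\fa_{\Om_\de}(v,\eta),\qquad
B_\de(v)=\fa_{S_\de}(v)+\|\Lambda_\de v\|_{V_\de'}^2 .
\]
This is a nonnegative quadratic form, continuous on $D(\mcA)$. We write $B_\de(u,v)$ for the associated bilinear form. If $u\in D(\mcA)$ and $v\in V$, then
\begin{equation}\label{green}
\langle\Lambda_\de u,v\rangle=\fa_{S_\de}(u,v)-\int_{S_\de}(\mcA u)v\df x .
\end{equation}

\begin{lemma}\label{Ldef}
The number $B_\de(v)$ depends only on the restriction of $v$ to $\{x_2<4\de\}$. If $|\mcA v|\le1$, then
\[
B_\de(v)\le C\de^{\al-1}G(\de)\big(\de+\fa_{\Om\cap\{x_2<4\de\}}(v)\big).
\]
Here $\de^{\al-1}G(\de)\asymp1$ for $\al>1$, and $\de^{\al-1}G(\de)\asymp|\log\de|$ for $\al=1$.
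\end{lemma}

\begin{proof}
Let $\eta\in V_\de$ and $\eta_1=\chi(x_2/2\de)\eta$. Then $\eta-\eta_1\in H_0^1(\wh\Om_{2\de})$, so $\langle\Lambda_\de v,\eta\rangle=\langle\Lambda_\de v,\eta_1\rangle$. By the first inequality in \eqref{hardy},
\[
\fa_{\Om_\de}(\eta_1)\le2\fa_{\Om_\de}(\eta)+C\de^{\al-2}\int_{\Om_\de\cap\{x_2<4\de\}}\eta^2\df x\le C\de^{\al-1}G(\de)\,\fa_{\Om_\de}(\eta).
\]
The Cauchy--Schwarz and Poincar\'e inequalities finish the proof.
\end{proof}

\subsection{From the defect to the error}

\begin{proposition}\label{P}
Let $E(\de)\ge c\de$, and suppose that
\begin{equation}\label{U}
B_\de(u)\le CE(\de)\quad\text{for all }u\in D(\mcA)\text{ with }|\mcA u|\le1 .
\end{equation}
Then the approximation has order at most $E(\de)$. It has exact order $E(\de)$ if also
\begin{equation}\label{L}
B_\de(\Phi)\ge cE(\de).
\end{equation}
\end{proposition}

\begin{proof}
Write $E=E(\de)$, and let $(\cdot,\cdot)$ denote the $L^2$ product.

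\textit{Step 1. Energy estimate.} Let $\vp^0\in C^\infty_\Ga(\ol\Om)$. Since $\al\ge1$, the function $\mcA\vp^0$ is bounded, and $\|\mcA\vp(t)\|_\infty\le\|\mcA\vp^0\|_\infty$. Thus $B_\de(\vp(t))\le CE$ for all $t\ge0$. The error $w_\de=\vp_\de-\vp|_{\Om_\de}$ satisfies $w_\de(0)=0$ and
\begin{equation}\label{weq}
\langle\pt_tw_\de,\eta\rangle+\fa_{\Om_\de}(w_\de,\eta)=\langle\Lambda_\de\vp,\eta\rangle,\qquad\eta\in V_\de .
\end{equation}
Taking $\eta=w_\de$ gives
\begin{equation}\label{energy}
\int_0^t\fa_{\Om_\de}(w_\de(s))\df s\le\int_0^tB_\de(\vp(s))\df s .
\end{equation}

\textit{Step 2. Duality.} Fix a small $\be>0$ and let $16\de<\be$. Take $g\in C_0^\infty(\wh\Om_\be)$ with $\|g\|_{L^2}=1$. Let $\psi$ and $\psi_\de$ be the exact and truncated solutions with datum $g$.

Extended by zero to $t<0$, the function $\psi$ solves the equation in $(\Om\cap\{x_2<\be\})\times\R$, and $\|\psi(t)\|_{L^2}\le1$. Local estimates for uniformly parabolic equations \cite{LSU} give $|\psi|+|\nabla\psi|+|\pt_t\psi|\le C_\be$ for $\be/4\le x_2\le\be/2$. Both $\psi$ and $\pt_t\psi=-e^{-t\mcA}\mcA g$ are bounded solutions. They vanish on $\Ga$, and they vanish initially below height $\be$. By comparison, $|\psi|+|\pt_t\psi|\le C_\be$ for all $x_2\le\be/2$.

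It follows that $|\mcA(\chi(4x_2/\be)\psi(t))|\le C_\be$. By \eqref{U} and Lemma \ref{Ldef}, $B_\de(\psi(t))\le C_\be E$, uniformly in $t$ and $g$. Testing \eqref{weq} with $\psi_\de(t-s)$ yields
\[
(w_\de(t),g)=\int_0^t\langle\Lambda_\de\vp(s),\psi(t-s)\rangle\df s+\int_0^t\langle\Lambda_\de\vp(s),(\psi_\de-\psi)(t-s)\rangle\df s .
\]
By \eqref{green}, the first integrand is bounded by $B_\de(\vp(s))^{1/2}B_\de(\psi(t-s))^{1/2}+C_\be|S_\de|\le C_\be E$. The second integral is bounded by $C_\be tE$, by \eqref{energy} applied to $\psi$. Hence
\begin{equation}\label{L2}
\|w_\de(t)\|_{L^2(\wh\Om_\be)}\le C_\be\,tE,\qquad t\ge0 .
\end{equation}
In $\wh\Om_\be$, the function $w_\de$ solves the homogeneous equation with zero initial value and zero trace on $\Ga$. The local $H^2$ estimate gives, for every $T'>0$,
\begin{equation}\label{H2}
\|w_\de\|_{L^2(0,T';H^2(\wh\Om_{2\be}))}\le C_{\be,T'}E .
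\end{equation}
With the trace theorem, this proves the upper bound.

\textit{Step 3. Unique continuation.} Now assume \eqref{L} and \eqref{data}. Suppose that $\err(\de)/E\to0$ along a sequence $\de\to0$. All limits below are taken along subsequences of it.

By \eqref{H2}, we may assume that $w_\de/E$ converges weakly to some $w$ in every space $L^2(0,T';H^2(\wh\Om_\be))$. The limit solves $\pt_tw+\mcA w=0$. Either it vanishes on $O\times(0,T)$, or it has zero Cauchy data on $\Ga'\times(0,T)$. In the second case its extension by zero across $\Ga'$ is still a solution. The coefficients are analytic in $\{x_2>0\}$, so Holmgren's theorem gives $w=0$ in $\Om\times(0,T)$ in both cases. Using \eqref{L2} for $t>T$, we obtain for each $p\ge1$
\begin{equation}\label{lap}
\limsup\frac1E\int_0^\infty e^{-pt}(w_\de(t),\vp^0)\df t\le\frac Cp\,e^{-pT},
\end{equation}
with $C$ independent of $p$.

\textit{Step 4. A positive identity.} Let $u_p=(p+\mcA)^{-1}\vp^0$ and $z=\int_0^\infty e^{-pt}w_\de\df t$. Put $\fa^p(u,v)=\fa_{\Om_\de}(u,v)+p\int_{\Om_\de}uv\df x$. For $\eta\in V_\de$,
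\[
\fa^p(u_p+z,\eta)=(\vp^0,\eta),\qquad \fa^p(z,\eta)=\langle\Lambda_\de u_p,\eta\rangle .
\]
For small $\de$ the datum vanishes on $S_\de$, so $\mcA u_p=-pu_p$ there. Together with \eqref{green}, this gives
\[
(z,\vp^0)=\fa^p(z,z)+\langle\Lambda_\de u_p,u_p\rangle=\fa^p(z,z)+\fa_{S_\de}(u_p)+p\int_{S_\de}u_p^2\df x .
\]
By the Poincar\'e inequality, $\|\Lambda_\de u_p\|_{V_\de'}^2\le Cp\,\fa^p(z,z)$. Thus $B_\de(u_p)\le Cp\,(z,\vp^0)$, and \eqref{lap} gives
\begin{equation}\label{small}
\limsup B_\de(u_p)/E\le Ce^{-pT},\qquad p\ge1 .
\end{equation}

\textit{Step 5. Contradiction.} By \eqref{U}, $|B_\de(\Phi_n,\Phi)|\le C\la_n\|\Phi_n\|_\infty E$. We may therefore assume that $B_\de(\Phi_n,\Phi)/E\to d_n$ for every $n$. By \eqref{L}, $d_1>0$. The coefficients $c_n=(\vp^0,\Phi_n)$ decay faster than any power of $\la_n$, since $\vp^0\in C_0^\infty(\Om)$. By \eqref{eig} and dominated convergence,
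\[
\frac{B_\de(u_p,\Phi)}E\to F(p):=\sum_{n=1}^\infty\frac{c_nd_n}{p+\la_n},\qquad\sum_{n=1}^\infty|c_nd_n|<\infty .
\]
The Cauchy--Schwarz inequality and \eqref{small} give $|F(p)|\le Ce^{-pT/2}$ for $p\ge1$.

The function $F$ is meromorphic in the plane and bounded in $|\arg p|\le3\pi/4$, say by $C_F$. For every $K>0$, the function $e^{K\zeta}F(\zeta^{3/2})$ has exponential type in $\operatorname{Re}\zeta\ge0$. It is bounded on the positive axis, and bounded by $C_F$ on the imaginary axis. The Phragm\'en--Lindel\"of principle, applied in the two quadrants and then in the half-plane, bounds it by $C_F$ throughout. Letting $K\to\infty$ gives $F\equiv0$. But the residue of $F$ at $-\la_1$ is $c_1d_1\ne0$. This contradiction proves the lower bound.
\end{proof}

\section{Estimates of the defect and order of convergence}\label{S4}

Throughout this section $\e=\de^{1/N}$.

\subsection{Two upper bounds}

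We fill in the ends of the two spines by setting
\[
J_\de=\{x_1:h(x_1)<8\de\},\qquad \wt\Om_\de=\Om\cup\big(J_\de\times(0,8\de)\big).
\]

\begin{lemma}\label{Llayer}
Let $(D,J)$ be $(\Om,(a_0,b_0))$ or $(\wt\Om_\de,J_\de)$. Let $\varrho$ be the distance to $\pt J\times\{0\}$ in the $(x_1,y)$ plane. Suppose that $v\in V(D)$, $|\mcA v|\le1$ and $|v|\le C_1\varrho^\mu$, where $0\le\mu\le1$. Then, with $\mathcal R=\{\dist(x_1,J)<C_1\e,\ x_2<4\de\}$,
\[
\fa_{D\cap\mathcal R}(v)\le C\de\int_\e^1r^{2\mu-2}\df r .
\]
\end{lemma}

\begin{proof}
Let $x_1\in J$ and $d=\dist(x_1,\pt J)$. For a fixed small $c_1$, the half-disc of radius $c_1d$ about $(x_1,0)$ lies in $J\times(0,8\de_0)\subset D$. If $d\ge C_2\e$ with $C_2$ large, Lemma \ref{Lgrad} gives $|\nabla v|_A\le Cd^{\mu-1}$ on $\{x_1\}\times(0,4\de)$. Integration over these $x_1$ gives the required bound.

The rest of $\mathcal R$ lies in two half-discs of radius $C\e$ about $\pt J\times\{0\}$. Apply \eqref{cacc} with a cut-off at scale $\e$ in the $(x_1,y)$ plane. The energy there is at most $C\e^{N+1}\e^{2\mu-2}\le C\de\int_\e^{2\e}r^{2\mu-2}\df r$.
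\end{proof}

\begin{lemma}\label{Lcap}
Let $0\le\theta\le1$ be locally Lipschitz on $\Om\cup\Ga$, with
\begin{equation}\label{theta}
\theta=1\ \text{ on }\Ga\cap\{x_2\le8\de\},\qquad|\nabla\theta|_A^2\le Cx_2^{-\al}G(x_2)^{-2}\ \text{ in }\Om .
\end{equation}
Then every $u\in D(\mcA)$ with $|\mcA u|\le1$ satisfies
\[
B_\de(u)\le C\mathcal I(\theta)+C\de^{\al/2}|\log\de|,\qquad \mathcal I(\theta):=\int_\Om\big(U^2|\nabla\theta|_A^2+\theta^2\big)\df x .
\]
\end{lemma}

\begin{proof}
Extend $u$ and $f=\mcA u$ by zero, and let $\wt u\in V(\wt\Om_\de)$ solve $\mcA\wt u=f$. Since $|\wt u|\le M^2/2$, Lemma \ref{Llayer} with $\mu=0$ and Lemma \ref{Ldef} give $B_\de(\wt u|_\Om)\le C\de^{\al/2}|\log\de|$.

Put $z=\wt u-u\in V(\wt\Om_\de)$. For $\psi\in C_0^\infty(\wt\Om_\de)$ we have $(1-\theta^2)\psi|_\Om\in V$. Hence
\[
\fa_{\wt\Om_\de}(z,\psi)=\int_\Om f\psi\df x-\fa_\Om(u,\psi)=\int_\Om f\theta^2\psi\df x-\fa_\Om(u,\theta^2\psi).
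\]
With norms in $L^2(\Om)$, the last expression is at most
\[
\|\theta\|\,\|\psi\|+\big\|\theta|\nabla u|_A\big\|\Big(\big\||\nabla\psi|_A\big\|+2\big\|\psi|\nabla\theta|_A\big\|\Big).
\]
By \eqref{cacc} and $|u|\le U$, we have $\|\theta|\nabla u|_A\|^2\le C\mathcal I(\theta)$. By \eqref{hardy} and \eqref{theta}, each norm involving $\psi$ is at most $C\fa_{\wt\Om_\de}(\psi)^{1/2}$. Therefore $\fa_{\wt\Om_\de}(z)\le C\mathcal I(\theta)$. Since $\mcA z=0$ in $\Om$, we have $B_\de(z|_\Om)\le\fa_\Om(z)$. The claim follows from $u=\wt u-z$.
\end{proof}

\subsection{Thin profiles}

The next two lemmas give the size of positive solutions just above the spine. Their proofs are in Section \ref{S5}. In both, $s$ is small, and $\xi_+=b_0+\ell_+(s)$ and $\xi_-=a_0-\ell_-(s)$ are the two points where $h=s$.

\begin{lemma}\label{Lb1}
If $1<\al<2$ and \eqref{thin} holds, then $\Phi(\xi_\pm,4s)\ge c$, with $c$ independent of $s$.
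\end{lemma}

\begin{lemma}\label{Lb2}
If $\al=1$, then, with constants independent of $s$,
\begin{align*}
U(\xi_\pm,x_2)&\le C\omega_\pm(s)&&\text{for }s<x_2\le s^{3/4},\\
\Phi(\xi_\pm,x_2)&\ge c\,\omega_\pm(s)&&\text{for }s^{3/4}\le x_2\le2s^{3/4}.
\end{align*}
\end{lemma}

\begin{theorem}\label{T1}
Let $\al\in[1,2)$ and assume \eqref{thin}. Then, for every choice of the sets $\Om_\de$, the approximation has exact order $\kappa(\de)$ in the sense of Definition \ref{Dorder}, with $\kappa$ given by \eqref{kappa}.

Condition \eqref{thin} holds if $\pt\Om\in C^k$ for an integer $k>2/(2-\al)$. In particular, it always holds when $1\le\al<4/3$.
\end{theorem}

\begin{proof}
The last assertions follow from Lemma \ref{Lroot}. Since $\al/2=\al-1+1/N$ and $k>N$, estimate \eqref{klow} gives
\begin{equation}\label{negl}
\de\le\de^{\al/2}|\log\de|=o(\kappa(\de)).
\end{equation}
We verify \eqref{U} and \eqref{L} with $E=\kappa$. The functions $\theta$ below are extended by zero outside the strips $\{0<h(x_1)<16\de\}$.

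\textit{Step 1. Upper bound for $\al>1$.} Take $\theta=\chi(x_2/h)\chi(h/8\de)$, where $h=h(x_1)$. On its support in $\Om$ we have $h<x_2\le2h$. Since $|h'|\le Ch^{1-1/k}$ and $2/k<2-\al$,
\[
|\nabla\theta|_A^2\le C(h^{\al-2}+h^{-2/k})\le Ch^{\al-2}.
\]
Thus \eqref{theta} holds and $\mathcal I(\theta)\le C\kappa(16\de)$. Lemmas \ref{Lcap} and \ref{Lkappa}, with \eqref{negl}, give \eqref{U}.

\textit{Step 2. Upper bound for $\al=1$.} Take
\[
\theta=\chi\Big(5-4\frac{\log x_2}{\log h}\Big)\chi\Big(\frac h{8\de}\Big).
\]
On its support in $\Om$ we have $h<x_2\le h^{3/4}$. Since $|h'|\le Ch^{2/3}$,
\[
|\nabla\theta|_A^2\le\frac C{x_2\log^2h}+Ch^{-2/3}\le\frac C{x_2\log^2h}.
\]
So \eqref{theta} holds. By Lemma \ref{Lb2} and \eqref{omega},
\[
\mathcal I(\theta)\le C\sum_\pm\int_0^{\ell_\pm(16\de)}\Big(\frac{\omega_\pm(h_\pm)^2}{|\log h_\pm|}+h_\pm^{3/4}\Big)\df r\le C\kappa(16\de).
\]
Then \eqref{U} follows as in Step 1.

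\textit{Step 3. Lower bound for $\al>1$.} If $0<h(x_1)=s<\de/4$, the segment $\{x_1\}\times(s,4s)$ lies in $S_\de$. Along it, $\Phi$ rises from $0$ to at least $c$, by Lemma \ref{Lb1}. The Cauchy--Schwarz inequality gives
\[
\int_s^{4s}x_2^\al|\pt_{x_2}\Phi|^2\df x_2\ge cs^{\al-1}.
\]
Integrating in $x_1$, we get $B_\de(\Phi)\ge c\kappa(\de/4)\ge c\kappa(\de)$.

\textit{Step 4. Lower bound for $\al=1$.} In this case we also use the term $\|\Lambda_\de\Phi\|^2_{V_\de'}$. We treat the right junction and write $\omega=\omega_+$. Define
\[
\xi_0=b_0+\ell_+(\de),\qquad s_j=h(\xi_j),\qquad \xi_{j+1}=\xi_j-\frac{s_j^{1/3}}{8L},\qquad I_j=(\xi_{j+1},\xi_j).
\]
Then $s_j/2\le h\le s_j$ on $\ol{I_j}$, $|I_j|\le2|I_{j+1}|$, and $\xi_j\downarrow b_0$. Put $k_j=|I_j|/|\log s_j|$. By \eqref{omega}, $\omega(h)\le C\omega(s_{j+1})$ on $I_j$, so
\begin{equation}\label{sum}
\kappa_+(\de)\le C\sum_{j\ge0}\omega(s_j)^2k_j .
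\end{equation}

Choose $\zeta_j\in C_0^\infty(I_j)$ with $0\le\zeta_j\le1$, equal to $1$ on the middle third of $I_j$, and with $|\zeta_j^{(i)}|\le C|I_j|^{-i}$ for $i=1,2$. On $\Om$ set
\[
\psi_j=\zeta_j(x_1)\frac{\log^+(s_j^{3/4}/x_2)}{|\log s_j|}\in[0,1].
\]
The support of this Lipschitz function meets $\Ga$ only below height $\de$. Hence $\psi_j|_{\Om_\de}\in V_\de$. Since $s_j^{3/4}/|I_j|\asymp|I_j|s_j^{1/12}$, we have $\fa_\Om(\psi_j)\le Ck_j$.

Let $\sigma(\psi)=\la_1\int_\Om\Phi\psi\df x-\fa_\Om(\Phi,\psi)$. Where $x_2<s_j^{3/4}$, we have $x_2\pt_{x_2}\psi_j=-\zeta_j/|\log s_j|$. Using $\Phi=0$ on $\Ga$, we obtain
\begin{align*}
\sigma(\psi_j)&\ge\frac1{|\log s_j|}\int_{I_j}\zeta_j\,\Phi(x_1,s_j^{3/4})\df x_1+\int_\Om\Phi\,\pt_{x_1}^2\psi_j\df x\\
&\ge c\,\omega(s_j)k_j-C|I_j|s_j^{1/12}\ge c'\omega(s_j)k_j ,
\end{align*}
by Lemma \ref{Lb2} and \eqref{omega}. Now let $\psi=\sum_{j\le n}\omega(s_j)\psi_j$ and $\Sigma_n=\sum_{j\le n}\omega(s_j)^2k_j$. The supports are disjoint, so $\fa_\Om(\psi)\le C\Sigma_n$. By \eqref{hardy}, also $\|\psi\|_{L^2(\Om)}^2\le C\Sigma_n$. Therefore
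\[
c\Sigma_n\le\sigma(\psi)=\langle\Lambda_\de\Phi,\psi\rangle+\la_1\int_{S_\de}\Phi\psi\df x-\fa_{S_\de}(\Phi,\psi)\le C\big(B_\de(\Phi)+\de\big)^{1/2}\Sigma_n^{1/2}.
\]
Let $n\to\infty$, use \eqref{sum}, and repeat the argument at the left junction. We get $\kappa(\de)\le C(B_\de(\Phi)+\de)$, which gives \eqref{L} by \eqref{negl}. The theorem now follows from Proposition \ref{P}.
\end{proof}

\begin{corollary}\label{C1}
Let $\al\in[1,2)$.

{\rm(i)} For every $\Om$ as in Section \ref{S1} and every $\vp^0\in C^\infty_\Ga(\ol\Om)$, we have $\err(\de)=o(\de^{\al-1})$ if $\al>1$, and $\err(\de)=o(1/|\log\de|)$ if $\al=1$.

{\rm(ii)} If $\pt\Om\in C^\infty$ and $\vp^0$ satisfies \eqref{data}, then
\[
\lim_{\de\to0^+}\frac{\log\err(\de)}{\log\de}=\al-1 .
\]

{\rm(iii)} If $h_\pm(r)=\exp(-r^{-\be})$ for small $r$, with $\be>0$, then the exact order is $\de^{\al-1}|\log\de|^{-1-1/\be}$.
\end{corollary}

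\begin{proof}
(i) For $\al=1$, use Theorem \ref{T1} and $\kappa_\pm(\de)\le\ell_\pm(\de)/|\log\de|$. For $\al>1$, let $d(x_1)$ be the distance to $\{0<h\le8\de\}$ and take $\theta=\chi(x_2/8\de)\chi(d/\e)$. Then $|\nabla\theta|_A^2\le C\de^{\al-2}$, so \eqref{theta} holds, and
\[
\mathcal I(\theta)\le C\de^{\al-1}\big(\ell_+(8\de)+\ell_-(8\de)+\e\big)=o(\de^{\al-1}).
\]
Since $\al/2>\al-1$, Lemma \ref{Lcap} and Proposition \ref{P} give the claim.

(ii) By Lemma \ref{Lroot}, estimate \eqref{klow} holds for every integer $k\ge3$. Combine this with Theorem \ref{T1} and (i).

(iii) Condition \eqref{thin} holds, and $\ell_\pm(s)=|\log s|^{-1/\be}$. For $\al>1$,
\[
\kappa(\de)=\frac2\be\int_0^\de s^{\al-2}|\log s|^{-1-1/\be}\df s\asymp\de^{\al-1}|\log\de|^{-1-1/\be}.
\]
For $\al=1$, the bound $h_\pm(\ell_\pm(s)+r)\le r^{5/2}$ gives
\[
q_s^\pm(r)\le\frac5{|\log h_\pm(\ell_\pm(s)+r)|}\le C\big(|\log s|^{-1}+r^\be\big).
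\]
Hence $\omega_\pm\asymp1$ and $\kappa(\de)\asymp\ell_+(\de)^{1+\be}$.
\end{proof}

\begin{remark}
Suppose that one imposes the Dirichlet condition on all of $\pt\Om_\de$ instead. For $\vp^0\in C_0^\infty(\Om)$, comparison bounds the resulting error by $\|\vp^0\|_\infty G(x_2)/G(2\de)$. Away from $\{x_2=0\}$ this is $O(\de^{\al-1})$ for $\al>1$ and $O(1/|\log\de|)$ for $\al=1$. By Corollary \ref{C1}(ii), the Neumann condition does not improve this exponent on any $C^\infty$ domain of the class.
\end{remark}

\subsection{Contact of finite order}

For $\gamma>0$ put $\vartheta_\gamma=\pi-\arctan(N\gamma^{1/N})$. Define $\mu=\mu(\gamma)>0$ by requiring that $\mu(\mu+N-1)$ be the first eigenvalue of
\[
-F''-(N-1)\cot\vartheta\,F'\quad\text{on }(0,\vartheta_\gamma),\qquad F'(0)=F(\vartheta_\gamma)=0 .
\]
This eigenvalue is continuous and strictly decreasing in the endpoint. For the endpoint $\pi/2$ it equals $N$, with $F=\cos\vartheta$. It tends to $0$ as the endpoint tends to $\pi$, because $(\sin\vartheta)^{1-N}$ is not integrable at $\pi$. Thus $\mu$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Define $\gamma_*$ by $\mu(\gamma_*)=1/2$.

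\begin{theorem}\label{T2}
Let $\al\in[1,2)$ and $N=2/(2-\al)$. Suppose that $h_\pm(r)=\gamma r^m$ for small $r$, with $\gamma>0$ and $m>3$. Then, for every choice of the sets $\Om_\de$, the exact order in the sense of Definition \ref{Dorder} is
\[
\begin{cases}
\de, &\text{if }m<N,\text{ or if }m=N\text{ and }\gamma>\gamma_*,\\
\de|\log\de|, &\text{if }m=N\text{ and }\gamma=\gamma_*,\\
\de^{\al/2+(2-\al)\mu(\gamma)}, &\text{if }m=N\text{ and }\gamma<\gamma_*,\\
\de^{\al-1+1/m}, &\text{if }m>N\text{ and }\al>1,\\
\de^{1/m}|\log\de|^{-m/(m-2)}, &\text{if }\al=1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
\textit{Step 1. The case $m>N$.} This includes $\al=1$. Theorem \ref{T1} applies with $k=m$. For $\al>1$, \eqref{kappa} gives $\kappa(\de)\asymp\de^{\al-1+1/m}$. Let $\al=1$. Since $\ell_\pm(s)\asymp s^{1/m}$, \eqref{q} shows that the range $s^{1/3}<r<\ell_\pm(s)$ contributes $O(1)$ to $\log\omega_\pm(s)$. For $r>\ell_\pm(s)$ we have $1/q^\pm_s(r)=(m-2)|\log r|+O(1)$. Hence $\omega_\pm(s)\asymp|\log s|^{-1/(m-2)}$, and $\kappa(\de)\asymp\de^{1/m}|\log\de|^{-1-2/(m-2)}$.

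\textit{Step 2. Upper bound for $m\le N$.} Now $\al>1$. Take $\gamma'=\gamma$ if $m=N$, and any $\gamma'>\gamma_*$ if $m<N$. Put $\mu=\mu(\gamma')$ and
\[
E(\de)=\de\int_\e^1r^{2\mu-2}\df r .
\]
In each case $E$ is comparable to the order stated in the theorem.

Use polar coordinates $(\varrho,\vartheta)$ in the $(x_1,y)$ plane about a junction, with $\vartheta=0$ on $\Ga_2^0$. Since $h_\pm(r)\ge\gamma'r^N$ for small $r$, the domain lies in the sector $\{\vartheta<\vartheta_{\gamma'}\}$ near the junction. Let $F>0$ be the first eigenfunction and $H=\varrho^\mu F(\vartheta)$. Then $\mcA H=0$. Since $F'(\vartheta_{\gamma'})\ne0$, we have $|\nabla H|_A\ge c\varrho^{\mu-1}$. On a small fixed half-disc $\{\varrho<r_1\}$, therefore,
\[
H\le\tfrac12,\qquad\mcA(H-H^2)=2|\nabla H|_A^2\ge c .
\]
On the arc $\{\varrho=r_1\}$ we have $U\le CH$, because $U$ is bounded, vanishes on $\Ga$, and is locally Lipschitz up to $\Ga$. Comparison gives $U\le C(H-H^2)\le C\varrho^\mu$. Also $\ell_\pm(4\de)\le C\e$. Lemma \ref{Llayer} with $D=\Om$ and Lemma \ref{Ldef} now give \eqref{U}.

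\textit{Step 3. Lower bound for $m\le N$.} For $0<x_2<\de$, the horizontal section of $\Om$ lies in $S_\de$. Hardy's inequality at its right endpoint gives
\[
\int|\pt_{x_1}\Phi|^2\df x_1\ge\frac14\int_0^{b_0-a_0}\frac{\Phi(b_0-r,x_2)^2}{(r+\ell_+(x_2))^2}\df r .
\]
By \eqref{pos}, the right side is at least $c$. This proves \eqref{L} when $m<N$.

If $m=N$, the domain coincides with the sector near the junction. Hopf's lemma and \eqref{pos} give $\Phi\ge cH$ on $\{\varrho=r_1\}$, and hence in $\{\varrho<r_1\}$. So $\Phi(b_0-r,x_2)\ge cr^\mu$ for $0<r<r_1/2$. The right side is then at least $c\int_\e^{r_1/2}r^{2\mu-2}\df r$. Integration in $x_2$ gives \eqref{L}, and Proposition \ref{P} applies.
\end{proof}

\section{Appendix}\label{S5}

It remains to prove Lemmas \ref{Lb1} and \ref{Lb2}. By reflection it suffices to treat the right junction. We write $\xi=\xi_+$ and $X=x_1-\xi$. By \eqref{axial}, the kernel $((X-r)^2+y^2)^{(1-N)/2}$ is annihilated by $\mcA$ in $\{y>0\}$ for every $r\in\R$.

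\begin{proof}[Proof of Lemma \ref{Lb1}]
By \eqref{thin}, there is $K$ independent of $s$ such that
\[
h(\xi+X)\le(s^{1/k}+C|X|)^k\le\max\{2s,K|X|^k\}.
\]
For a small $\be$, to be fixed, and for $4s<\be$, set
\[
D=\big\{\max\{2s,2K|X|^k\}<x_2<\be\big\}\subset\Om,\qquad r_\be=(\be/2K)^{1/k}.
\]
The top side of $D$ lies in the compact set $\{x_2=\be,\ h\le\be/2\}\subset\Om$, on which $\Phi\ge c_\be>0$. Define
\[
P(X,y)=\int_{-2r_\be}^{2r_\be}|r|^{k(N-2)/N}\big((X-r)^2+y^2\big)^{(1-N)/2}\df r .
\]
On the curved sides of $D$ we have $y=N(2K)^{1/N}|X|^{k/N}$. This is at most $|X|/2$ if $\be$ is small, because $k>N$. Keeping only $|r-X|<y$ in the integral, we find on these sides
\[
P\ge c|X|^{k(N-2)/N}y^{2-N}=c_1>0,
\]
with $c_1$ independent of $s$ and $\be$. On the other hand,
\[
P(0,y)\le\int_{-2r_\be}^{2r_\be}|r|^{\iota-1}\df r\le Cr_\be^\iota,\qquad\iota=(N-2)\Big(\frac kN-1\Big)>0 .
\]
The function $v=1-(2s/x_2)^{\al-1}-P/c_1$ satisfies $\mcA v=0$ and $v\le1$. It is nonpositive on $\pt D$ except on the top side. Since $\mcA\Phi\ge0$, comparison gives $\Phi\ge c_\be v$ in $D$. In particular,
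\[
\Phi(\xi,4s)\ge c_\be\big(1-2^{1-\al}-Cr_\be^\iota\big).
\]
Fixing $\be$ small enough proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lb2}]
Here $N=2$ and $y=2\sqrt{x_2}$. Write
\[
z=(X,y),\qquad\rho=s^{1/3},\qquad q=q_s^+,\qquad\langle r\rangle=\max\{|r|,\rho\},
\]
and abbreviate $|z-(r,0)|$ to $|z-r|$. We work in $|z|\le r_1/2$. The radius $r_1\le r_0/2$ is small and independent of $s$, and $s$ is small in terms of $r_1$. Put
\[
R=\max\{|z|,\rho\},\qquad\tau=|\log R| .
\]
By the choice of $r_1$, the number $\tau$ exceeds any prescribed absolute constant.

\textit{Step 1. Potentials of line charges.} Let $0\le p(r)\le6/|\log\langle r\rangle|$ be measurable on $(-r_1,r_1)$. Define
\[
W(R)=\exp\Big(-\int_{R<|r|<r_1}\frac{p(r)}{|r|}\df r\Big),\qquad H(z)=1-\int_{-r_1}^{r_1}\frac{p(r)W(\langle r\rangle)}{|z-r|}\df r .
\]
Then $\mcA H=0$ and $H\le1$. We call $\{|r-X|<R/4\}$ the window. Let $\bar p$ be the average of $p$ over the window for the measure $\mathrm dr/|z-r|$, and put $Z=\bar p\log(R^2/x_2)\ge0$. We claim that, for an absolute constant $C_0$,
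\begin{equation}\label{line}
\Big|\frac{H(z)}{W(R)}-1+Z\Big|\le C_0\frac{1+Z}\tau .
\end{equation}

Differentiating $W$ and integrating back gives
\[
H(z)-W(R)=\int_{R<|r|<r_1}\frac{p(r)W(|r|)}{|r|}\df r-\int_{-r_1}^{r_1}\frac{p(r)W(\langle r\rangle)}{|z-r|}\df r .
\]
For $R\le|r|\le r_1$, both $W(|r|)/W(R)$ and $\tau/|\log|r||$ are at most $(|r|/R)^{1/4}$. For $|r|>2R$, the two kernels differ by at most $2R/r^2$. So the range $|r|>2R$ contributes $O(W(R)/\tau)$. For $|r|<2R$ we have $p(r)W(\langle r\rangle)\le CW(R)/\tau$, and $|z-r|\ge R/4$ off the window. Consequently
\[
H(z)=W(R)-\int_{|r-X|<R/4}\frac{p(r)W(\langle r\rangle)}{|z-r|}\df r+O\Big(\frac{W(R)}\tau\Big).
\]
If $y>R/2$, the last integral is $O(W(R)/\tau)$ and $Z=O(1/\tau)$, so \eqref{line} holds. If $y\le R/2$, then $R/2\le\langle r\rangle\le2R$ on the window, and $W(\langle r\rangle)=W(R)(1+O(1/\tau))$ there. Moreover,
\[
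\int_{|r-X|<R/4}\frac{\mathrm dr}{|z-r|}=2\operatorname{arsinh}\frac R{4y}=\log\frac{R^2}{x_2}+O(1).
\]
Since $\bar p=O(1/\tau)$, this proves \eqref{line}.

\textit{Step 2. Two densities.} Let $K=32C_0+24$ and $I(r)=[r/2,2r]\cap[\rho,\infty)$. Define
\begin{align*}
p_1(r)&=\mathbf 1_{\{r>2\rho\}}\Big(\inf_{I(r)}q-\frac K{\log^2r}\Big)^+,\\
p_2(r)&=\frac4{|\log s|}+\mathbf 1_{\{r>\rho/2\}}\Big(\sup_{I(r)}q+\frac K{\log^2r}\Big).
\end{align*}
By \eqref{q}, both satisfy the hypothesis of Step 1 when $|\log r_1|\ge K$. Let $W_i$, $H_i$, $Z_i$ be the associated quantities. We claim that
\begin{equation}\label{W}
W_1(\rho)\asymp W_2(\rho)\asymp\omega_+(s).
\end{equation}
Put $\wt q(t)=q(e^{-t})$. Since $h_+$ is increasing, $(1/\wt q)'\ge-2$. Thus $\wt q\,'\le2\wt q^{\,2}\le8/t^2$. As $\wt q$ is bounded, its total variation is bounded independently of $s$. Hence $\int_\rho^{r_1}\osc_{I(r)}q\;r^{-1}\df r\le C$. The terms $K/\log^2r$ and $4/|\log s|$ have bounded integrals against $\mathrm dr/|r|$ over $\rho<|r|<r_1$. So does $q$ over $(\rho,2\rho)$ and over $(r_1,r_0)$. This proves \eqref{W}.

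We record one more fact. Suppose that
\begin{equation}\label{region}
X>\rho,\qquad y\le R/2 .
\end{equation}
Then $X\le R\le2X/\sqrt3$ and $1/q(X)\ge\tau/2$. Moreover, every $r$ in the window satisfies $r>\rho/2$, $X\in I(r)$ and $\log^2r\le2\tau^2$.

\textit{Step 3. The upper bound.} Let $z\in\Om\cup\Ga$. If \eqref{region} holds, then $x_2\ge h(x_1)$ gives $\log(R^2/x_2)\le1/q(X)+1$. Hence
\[
Z_1\le\Big(q(X)-\frac K{2\tau^2}\Big)^+\Big(\frac1{q(X)}+1\Big)\le1-\frac K{4\tau}+\frac2\tau .
\]
If $y>R/2$, then $Z_1=O(1/\tau)$. If $y\le R/2$ and $X\le\rho$, the window misses the support of $p_1$, so $Z_1=0$. In all three cases \eqref{line} gives
\[
H_1(z)\ge W_1(R)/\tau\ge R^{1/4}/\tau\ge|z|^2 .
\]
For a large $C$ independent of $s$, the function $CH_1-|z|^2/6$ therefore dominates $U$ on $\Ga$ and on $\{|z|=r_1/2\}$. It also satisfies $\mcA(CH_1-|z|^2/6)=1$. By comparison, $U\le CH_1$ in $\Om\cap\{|z|<r_1/2\}$.

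At $X=0$ and $s<x_2\le s^{3/4}$ we have $R=\rho$, $y\le R/2$ and $Z_1=0$. Thus $U\le CW_1(\rho)\le C\omega_+(s)$ there.

\textit{Step 4. The lower bound.} We first show that $H_2\le0$ wherever $0<x_2\le2h(x_1)$. If $X\le\rho$, then $x_2\le Cs$, so
\[
Z_2\ge\frac4{|\log s|}\log\frac{s^{2/3}}{Cs}\ge\frac54 .
\]
If $X>\rho$, then $x_2\le2X^{5/2}$, so \eqref{region} holds, and
\[
Z_2\ge\Big(q(X)+\frac K{2\tau^2}\Big)\Big(\frac1{q(X)}-1\Big)\ge1-\frac2\tau+\frac K{8\tau}.
\]
In both cases $Z_2\ge1+4C_0/\tau$, and \eqref{line} gives $H_2\le0$.

Consider next the points with $|z|=r_1/2$ and $x_2\ge2h(x_1)$. For small $s$, their distance to the junction in the $(x_1,y)$ plane is between $r_1/4$ and $r_1$. They therefore lie in a fixed compact subset of $\Om\cup((a_0,b_0)\times\{0\})$. By \eqref{pos}, $\Phi\ge c$ at these points. Comparison now gives $\Phi\ge cH_2$ in $\Om\cap\{|z|<r_1/2\}$.

Finally, let $X=0$ and $s^{3/4}\le x_2\le2s^{3/4}$. Then $R=\rho$, and $p_2=4/|\log s|$ on the window. So
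\[
Z_2\le\frac4{|\log s|}\log\frac{s^{2/3}}{s^{3/4}}=\frac13 .
\]
By \eqref{line} and \eqref{W}, $\Phi\ge cW_2(\rho)/2\ge c'\omega_+(s)$, as required.
\end{proof}

\end{document}
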